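\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathcal E}
\newcommand{\Ball}{\mathbb B}

\title{An Untruncated SDE Approximates Sharpness-Aware Minimization with Sharp Weak Error from Almost Every Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic differential equations (SDEs) are a standard model of Sharpness-Aware Minimization (SAM). The third-order SDE of Luo et al.\ (2024) is stated to have weak error $O(\eta)$ when the radius $\rho$ and the learning rate $\eta$ satisfy $\rho=O(\eta^{1/3})$. Its proof treats the normalized gradient as smooth, and we give a two-dimensional example in which the statement fails. We then prove stronger bounds from almost every starting point. For analytic losses, an SDE that is not truncated in $\rho$ has weak error $O(\eta^2+\eta\rho)$ for all radii below a threshold independent of $\eta$. This holds even when the trajectory crosses surfaces on which a mini-batch gradient vanishes. The bound is locally uniform in the starting point, and in this form no diffusion can improve the term $\eta\rho$. For $C^\infty$ losses with arbitrary critical sets, the error is $O(\eta^2+\eta\rho^{1-\lambda}+\rho^q)$ for every $\lambda>0$ and every $q$. No ellipticity of the noise is assumed.
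\end{abstract}

\section{Introduction}
SAM \citep{Foret} evaluates each stochastic gradient after an ascent step of length $\rho$. One way to describe its implicit bias is to replace the iteration by an SDE and inspect the drift. This is justified only to the extent that the two processes have nearby laws.

\citet{Compagnoni} expanded the update to first order in $\rho$ and stated a weak error $O(\eta)$ for $\rho=O(\eta^{1/2})$. \citet[Theorem 4.1]{Luo} kept one more term, which carries the regularization of the Hessian, and extended the range to $\rho=O(\eta^{1/3})$. To our knowledge this is the widest range in the literature. Both arguments use a moment-matching theorem for smooth coefficients. However, the ascent direction is in general discontinuous where a mini-batch gradient vanishes. For regression with batch size one, this happens whenever a residual changes sign, so it affects open sets of starting points.

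In this paper we analyze the weak error across these discontinuities. Our contributions are the following.
\begin{itemize}
\item We prove the bound $O(\eta^2+\eta\rho)$, with no relation imposed between $\rho$ and $\eta$, at starting points that we call regular. For analytic losses almost every point is regular (Theorem~\ref{thm:reg}). This gives order $4/3$ at $\rho=\eta^{1/3}$, and order one at a fixed small radius.
\item For $C^\infty$ losses we obtain nearly the same bound from almost every start, with no hypothesis on the critical sets (Theorem~\ref{thm:smooth}). It follows that the $q$-th order truncation has weak order one for $\rho=O(\eta^{1/q})$, for every $q$ (Corollary~\ref{cor}).
\item We show that no diffusion improves on $\eta\rho$ locally uniformly, and that the noise term cannot be dropped (Proposition~\ref{prop:sharp}).
\item We show that some starting points must be excluded. Under the assumptions of \citet{Luo}, the error of their SDE at $\rho=\eta^{1/3}$ can be at least $c\eta^{2/3}$ (Proposition~\ref{prop:fail}).
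\end{itemize}

\section{Related work}
\textbf{Dynamics of SAM.} The closest works are \citet{Compagnoni} and \citet{Luo}; see also the thesis \citet{Thesis}. \citet{Bartlett} and \citet{Wen} showed that SAM oscillates across a valley and that the oscillation moves it toward lower curvature. Our counterexample uses their mechanism, in a setting where the SDE does not oscillate.

\textbf{Continuous-time models of stochastic algorithms.} We work in the weak approximation framework of \citet{Li17,Li19}, and the $O(\eta)$ correction in our drift is theirs. Indexing the noise by mini-batches follows \citet{Gess}. The two-term expansion in Lemma~\ref{lem:reduce} is the one used for SGD by \citet{Feng}. These works assume smooth updates.

\textbf{Discontinuous dynamics.} \citet{Nguyen} and \citet{Borkar} study limits of stochastic approximation with a discontinuous mean field. In the numerical analysis of SDEs, a discontinuous drift is treated by a change of variables and by occupation estimates near the discontinuity \citep{Leobacher,Muller}. We use both ideas, here with vanishing, non-Gaussian noise whose coefficient also jumps. Stability of a discontinuous equation under transversal crossing goes back at least to \citet{Bressan}. Studying a smooth function through the zero sets of its Taylor polynomials is Yomdin's method \citep{Yomdin}.

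\section{Preliminaries}
\subsection{Notations}
Let $f_1,\dots,f_n:\R^d\to\R$ list the mini-batch losses, and put $f=\frac1n\sum_if_i$. Repeating the list, we may take $n\ge d$. The indices $\gamma_0,\gamma_1,\dots$ are independent and uniform on $\{1,\dots,n\}$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
Each $f_i$ is $C^5$ and has a globally Lipschitz gradient.
\end{assumption}

We write $\phi_s$, $s\in\R$, for the gradient flow, so that $\partial_s\phi_s=-\nabla f(\phi_s)$. We fix a horizon $T>0$, take $\eta,\rho\in(0,1]$, and put $t_k=k\eta$ and $N=\lfloor T/\eta\rfloor$. A \emph{test function} is a function $g\in C^4(\R^d)$ of at most polynomial growth. The weak error between an iteration $(x_k)$ and a process $X$ with $X_0=x_0$ is
\[
\Err=\max_{0\le k\le N}\big|\E g(x_k)-\E g(X_{t_k})\big|.
\]

\subsection{Sharpness-Aware Minimization}
The SAM iteration is
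\begin{equation}\label{eq:sam}
x_{k+1}=x_k-\eta F_{\gamma_k}(x_k),\qquad
F_i(x)=\nabla f_i\big(x+\rho u_i(x)\big),\qquad
u_i=\frac{\nabla f_i}{\max(\|\nabla f_i\|,\kappa)}.
\end{equation}
Exact SAM has $\kappa=0$, with $0/0=0$. We allow any $\kappa\in[0,e^{-1/\eta}]$, and the iteration and the SDE may use different values. In particular, exact SAM can be compared with an SDE that has locally Lipschitz coefficients.

Let $F=\frac1n\sum_iF_i$, and let $S(x)$ be the $d\times n$ matrix with columns $(F_i(x)-F(x))/\sqrt n$. Then $\Sigma=SS^\top$ is the covariance of $F_\gamma$.

\subsection{Truncated SDEs for SAM}
Let $F^{[q]}$ and $\Sigma^{[q]}$ be the Taylor polynomials of degree $q-1$ in $\rho$ of $F$ and $\Sigma$. The \emph{$q$-th order SDE} is
\begin{equation}\label{eq:trunc}
dX_t=-F^{[q]}(X_t)\,dt+\sqrt\eta\,\big(\Sigma^{[q]}_+(X_t)\big)^{1/2}dW_t.
\end{equation}
We take the positive part because a truncated covariance need not be positive semidefinite. The cases $q=2$ and $q=3$ are the SDEs of \citet{Compagnoni} and \citet{Luo}, wherever those are defined.

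\section{An untruncated SDE approximates SAM across its discontinuities}
Section~\ref{sec:heur} explains the expected size of the error. Section~\ref{sec:formal} states the two theorems, and Section~\ref{sec:trunc} applies them to \eqref{eq:trunc}.

\subsection{Heuristic derivation}\label{sec:heur}
This subsection is not used in the proofs. Matching the mean and covariance of a step, and adding the usual correction for SGD, suggests
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt-\sqrt\eta\,S(X_t)\,dW_t,\qquad b=-F-\frac\eta2\nabla^2f\,\nabla f,
\end{equation}
where $W$ is an $n$-dimensional Brownian motion.

Suppose that the trajectory crosses a hypersurface on which $\nabla f_i=0$. The drift jumps by $O(\rho)$ and the crossing time fluctuates by $\sqrt\eta$. Near that time, expectations acquire a term of size $\rho\sqrt\eta$. The SDE reproduces this term up to the relative error $\sqrt\eta$ of the central limit theorem, which leaves $\eta\rho$.

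The noise needed for this argument is present automatically. At a crossing, batch $i$ has zero gradient while the mean gradient is transversal to the surface. The gradients therefore have positive variance in the normal direction.

\subsection{Formal approximation theorems}\label{sec:formal}
For $\kappa>0$, equation \eqref{eq:sde} has a unique strong solution. For $\kappa=0$, our bounds apply to any weak solution. We also allow inexact coefficients.

\begin{definition}
A \emph{solution with defect $\varepsilon\in[0,1]$} is an It\^o process $dX_t=\beta_t\,dt-\sqrt\eta\,\sigma_t\,dW_t$ with $X_0=x_0$ and
\[
\|\beta_t-b(X_t)\|+\|\sigma_t-S(X_t)\|^2\le\varepsilon(1+\|X_t\|).
\]
Solutions of \eqref{eq:sde} have defect zero.
\end{definition}

Put $G_i(s,y)=\nabla f_i(\phi_s(y))$.

\begin{definition}\label{def:reg}
A point $x_*$ is \emph{regular} for the horizon $T$ if there are $C^3$ functions $\tau_1<\dots<\tau_m$ near $x_*$, with $m\ge0$ and $\tau_j(x_*)\in[0,T]$, with the following property. On a neighborhood of $[0,T]\times\{x_*\}$, each $G_i$ either vanishes identically or factors as
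\begin{equation}\label{eq:factor}
G_i(s,y)=U_i(s,y)\prod_{j=1}^m\big(s-\tau_j(y)\big)^{m_{ij}},
\end{equation}
where the $m_{ij}\ge0$ are integers and $U_i$ is $C^3$ and nowhere zero.
\end{definition}

A point whose gradient flow meets no mini-batch critical point is regular, with $m=0$. For square losses $f_i=r_i^2/2$ with smooth $r_i$, a point is regular if the residuals have simple zeros along its flow, at distinct times.

\begin{theorem}[Sharp weak error]\label{thm:reg}
Let $x_*$ be regular for $T$. There are $\rho_0>0$ and a neighborhood $\mathcal U$ of $x_*$ such that, for each test function $g$, there is a constant $C$ with
\[
\Err\le C\,(\eta^2+\eta\rho+\varepsilon)
\]
for all $x_0\in\mathcal U$, $\eta\in(0,1]$, $\rho\in(0,\rho_0]$ and all solutions with defect $\varepsilon$. If the $f_i$ are real analytic, then Lebesgue-almost every point is regular for every $T$.
\end{theorem}

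The critical set of a smooth function can be far more complicated than \eqref{eq:factor} allows. The next theorem makes no assumption on it.

\begin{theorem}[Arbitrary critical sets]\label{thm:smooth}
Let the $f_i$ be $C^\infty$. For Lebesgue-almost every $x_0$ the following holds. For every $T$, every test function $g$, every $\lambda\in(0,1)$ and every integer $q\ge2$, there is a constant $C$ with
\[
\Err\le C\,(\eta^2+\eta\rho^{1-\lambda}+\rho^q+\varepsilon)
\]
for all $\eta,\rho\in(0,1]$ and all solutions with defect $\varepsilon$.
\end{theorem}

The proofs are in Appendices~\ref{app:tools}--\ref{app:smooth}. For $\rho=\eta^\alpha$ with $0<\alpha\le1$, Theorem~\ref{thm:reg} gives \eqref{eq:sde} weak order $1+\alpha$, and Theorem~\ref{thm:smooth} gives every order below $1+\alpha$.

\subsection{Truncations of every order}\label{sec:trunc}
\begin{corollary}\label{cor}
Let $q\ge2$, and let the $f_i$ have bounded continuous derivatives of orders $2,\dots,q+1$. In the setting of either theorem, every weak solution of \eqref{eq:trunc} satisfies $\Err\le C(\eta+\rho^q)$. In particular it has weak order one when $\rho=O(\eta^{1/q})$.
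\end{corollary}

\textbf{Comparison with \citet{Luo}.} The case $q=3$ of the corollary establishes their conclusion from almost every start. At their scaling $\rho=\eta^{1/3}$, Theorem~\ref{thm:reg} lowers the error from $\eta$ to $\eta^{4/3}$. It also covers a radius that stays fixed as $\eta\to0$. Assumption~\ref{ass} is weaker than their Assumption B.1. We add a condition on the starting point, and Proposition~\ref{prop:fail} shows that some such condition is necessary.

If the trajectory stays away from all mini-batch critical points, the coefficients are smooth near it. The theory of \citet{Li19} then gives order two, with the correction $\frac\eta2DF\,F$, and we claim nothing new in that case. The next section shows that a locally uniform bound of order two is impossible at a crossing.

\section{Limits of the SDE approximation}
\subsection{The rate is optimal and the noise is needed}
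\begin{proposition}\label{prop:sharp}
Consider exact SAM with $d=1$, $f_1=x^2/2$ and $f_2=-x^2/2-2x$. The points $0$ and $-1$ are regular for $T=1$.
\begin{enumerate}
\item There is a test function such that, for all $\eta,\rho\in(0,1]$ and every strong Markov family on $\R$ with continuous paths, $\Err\ge\eta\rho/4$ at one of the two starting points $\pm\eta\rho/4$. The family may depend on $\eta$ and $\rho$.
\item For $x_0=-1$, $\eta=1/N$ and small $\rho$,
\[
\E x_N=-\rho\sqrt{\frac{\eta}{2\pi}\Big(\frac13-\rho+\rho^2\Big)}+O(\eta^2+\eta\rho),
\]
whereas \eqref{eq:sde} without its noise term, and with $\kappa=0$, gives $X_1=0$.
\end{enumerate}
\end{proposition}

By part 1, the bound of Theorem~\ref{thm:reg} is optimal among all diffusions whenever $\rho\ge\eta$. For smooth updates, a bound of order one holds whatever the diffusion coefficient is \citep{Hu}. By part 2, this is no longer so for SAM when $\rho\gg\sqrt\eta$.

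\subsection{Failure at exceptional starting points}
\begin{proposition}\label{prop:fail}
Write $x=(y,z)\in\R^2$. Let $f_1,f_2,f_3$ be smooth and compactly supported, with
\[
f_1=\tfrac12(1+z)y^2+\tfrac17z^7,\qquad f_2=z-\tfrac12z^2+yz^{22},\qquad f_3=-z+\tfrac12z^2
\]
near the origin. Take $x_0=0$, $T=1$, $g(y,z)=z$, $\eta=1/N$ and $\rho=\eta^{1/3}$. There is $c>0$ such that, for all large $N$, every weak solution of \eqref{eq:sde}, and of \eqref{eq:trunc} with $q=3$, satisfies $\Err\ge c\,\eta^{2/3}$.
\end{proposition}

These losses satisfy Assumption B.1 of \citet{Luo}. Their Theorem 4.1 (formally, Theorem B.4) therefore does not hold at every starting point. The proof applies to every allowed $\kappa$, and to any vector of norm at most one as the value of $0/0$. The lower bound has size $\rho^2$, so it does not contradict \citet{Compagnoni}. Both propositions are proved in Appendix~\ref{app:lower}.

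\section{Conclusion}
From almost every start, the restriction $\rho=O(\eta^{1/3})$ comes only from truncating the update. For analytic losses the untruncated SDE has weak error $O(\eta^2+\eta\rho)$, and the term $\eta\rho$ is forced by the jump of the ascent direction. For smooth losses nearly the same rate holds. From exceptional starts, SAM can oscillate on the scale of one step while the SDE does not, and the error is then as large as the third-order term itself.

\begin{thebibliography}{99}
\bibitem[Bartlett et~al.(2023)]{Bartlett} P.~Bartlett, P.~Long and O.~Bousquet. The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. \emph{JMLR} 24(316), 2023.
\bibitem[Borkar(2026)]{Borkar} V.~Borkar. Stochastic gradient descent with discontinuity across a manifold. arXiv:2608.07618.
\bibitem[Bressan(1988)]{Bressan} A.~Bressan. Unique solutions for a class of discontinuous differential equations. \emph{Proc. Amer. Math. Soc.} 104, 1988.
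\bibitem[Compagnoni(2026)]{Thesis} E.~Monzio Compagnoni. \emph{Modern optimizers as noise-shaping mechanisms}. PhD thesis, University of Basel. arXiv:2612.35045.
\bibitem[Compagnoni et~al.(2023)]{Compagnoni} E.~Monzio Compagnoni, L.~Biggio, A.~Orvieto, F.~Proske, H.~Kersting and A.~Lucchi. An SDE for modeling SAM: theory and insights. \emph{ICML}, 2023.
\bibitem[Feng et~al.(2019)]{Feng} Y.~Feng, T.~Gao, L.~Li, J.-G.~Liu and Y.~Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635.
\bibitem[Foret et~al.(2021)]{Foret} P.~Foret, A.~Kleiner, H.~Mobahi and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. \emph{ICLR}, 2021.
\bibitem[Gess et~al.(2024)]{Gess} B.~Gess, S.~Kassing and V.~Konarovskyi. Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent. \emph{JMLR} 25, 2024.
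\bibitem[Goldstein(2010)]{Goldstein} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38, 2010.
\bibitem[Hu et~al.(2017)]{Hu} W.~Hu, C.~J.~Li, L.~Li and J.-G.~Liu. On the diffusion approximation of nonconvex stochastic gradient descent. arXiv:1705.07562.
\bibitem[Leobacher and Sz\"olgyenyi(2017)]{Leobacher} G.~Leobacher and M.~Sz\"olgyenyi. A strong order 1/2 method for multidimensional SDEs with discontinuous drift. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem[Li et~al.(2017)]{Li17} Q.~Li, C.~Tai and W.~E. Stochastic modified equations and adaptive stochastic gradient algorithms. \emph{ICML}, 2017.
\bibitem[Li et~al.(2019)]{Li19} Q.~Li, C.~Tai and W.~E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations. \emph{JMLR} 20, 2019.
\bibitem[Luo et~al.(2024)]{Luo} H.~Luo, T.~Truong, T.~Pham, M.~Harandi, D.~Phung and T.~Le. Explicit eigenvalue regularization improves sharpness-aware minimization. \emph{NeurIPS}, 2024. arXiv:2501.12666.
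\bibitem[M\"uller-Gronbach and Yaroslavtseva(2018)]{Muller} T.~M\"uller-Gronbach and L.~Yaroslavtseva. On the performance of the Euler--Maruyama scheme for SDEs with discontinuous drift coefficient. arXiv:1809.08423.
\bibitem[Nguyen and Yin(2021)]{Nguyen} N.~Nguyen and G.~Yin. Stochastic approximation with discontinuous dynamics, differential inclusions, and applications. arXiv:2108.12652.
\bibitem[Wen et~al.(2022)]{Wen} K.~Wen, T.~Ma and Z.~Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.
\bibitem[Yomdin and Comte(2004)]{Yomdin} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\bibitem[Zaitsev(1998)]{Zaitsev} A.~Yu.~Zaitsev. Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Stat.} 2:41--108, 1998.
\end{thebibliography}

\appendix
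\section{Auxiliary lemmas}\label{app:tools}
Constants never depend on $\eta,\rho,\varepsilon,\kappa$ or the step number. Put
\[
R=\rho+\sqrt\eta+\varepsilon,\qquad L=\log(e/\eta).
\]
Both processes have coefficients of linear growth, so all their moments are bounded on $[0,T]$, and $\Err\le C$. In both theorems we may therefore assume that $R$ is small. In Theorem~\ref{thm:reg} this includes decreasing $\rho_0$.

We use two published results.

\begin{lemma}[Mean central limit theorem; \citealp{Goldstein}]\label{lem:clt}
Let $\zeta_l$ be finitely many independent centered real random variables with total variance $v>0$. The $1$-Wasserstein distance between $\sum_l\zeta_l$ and $\mathcal N(0,v)$ is at most $v^{-1}\sum_l\E|\zeta_l|^3$. In particular it is at most $\max_l\|\zeta_l\|_\infty$.
\end{lemma}

\begin{lemma}[\citealp{Zaitsev}]\label{lem:kmt}
Let $\omega_l$ be i.i.d.\ bounded centered random vectors. There are $c,C>0$, depending only on their law, such that for each $N$ they can be coupled with i.i.d.\ centered Gaussian vectors $\zeta_l$ of the same covariance so that
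\[
\E\exp\Big(c\max_{k\le N}\Big\|\sum_{l<k}(\omega_l-\zeta_l)\Big\|\Big)\le(N+1)^C.
\]
\end{lemma}

\textbf{Coordinates moving with the gradient flow.} Put $y_k=\phi_{-t_k}(x_k)$ and $Y_s=\phi_{-s}(X_s)$. Define
\[
V_i(s,y)=D\phi_s(y)^{-1}(\nabla f-F_i)(\phi_sy)=V_i^0(s,y)+\rho H_i(s,y),
\]
where $V_i^0(s,y)=D\phi_s(y)^{-1}(\nabla f-\nabla f_i)(\phi_sy)$ and
\begin{equation}\label{eq:H}
H_i(s,y)=-D\phi_s(y)^{-1}\int_0^1\nabla^2f_i(\phi_sy+\alpha\rho u)\,u\,d\alpha,\qquad u=u_i(\phi_sy).
\end{equation}
Let $V$ and $H$ be the averages over $i$, so that $V=\rho H$. Let $A$ be the matrix with columns $(V_i-V)/\sqrt n$.

The vectors $\omega_k=\sqrt n\,e_{\gamma_k}-\mathbf 1/\sqrt n$ are bounded and centered, with covariance $\Pi=I-\mathbf 1\mathbf 1^\top/n$. We have $A\Pi=A$ and $V+A\omega_k=V_{\gamma_k}$. Since $\partial_s\phi_{-s}=D\phi_{-s}\nabla f$, Taylor's and It\^o's formulas give, on bounded sets,
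\begin{align}
y_{k+1}&=y_k+\eta V(t_k,y_k)+\eta A(t_k,y_k)\omega_k+O(\eta^2),\label{eq:y}\\
dY_s&=\big(V(s,Y_s)+O(\eta+\varepsilon)\big)ds+\sqrt\eta\,\big(A(s,Y_s)+O(\sqrt\varepsilon)\big)dW_s.\label{eq:Y}
\end{align}

\begin{lemma}\label{lem:conc}
With probability at least $1-C\eta^4$, for all $s,s'\in[0,T]$,
\begin{equation}\label{eq:conc}
\|Y_s-Y_{s'}\|\le CR|s-s'|+C\sqrt{\eta L(|s-s'|+\eta)}.
\end{equation}
The same holds for $(y_k)$ at grid times.
\end{lemma}
\begin{proof}
Stop the process when it leaves a fixed ball around $x_0$. Its drift is $O(R)$. Its martingale part has increments $O(\eta)$ in \eqref{eq:y}, and quadratic variation of rate $O(\eta)$ in \eqref{eq:Y}. Apply the exponential maximal inequality on each of the $O(\eta^{-2})$ intervals with grid endpoints. This proves \eqref{eq:conc} for the stopped process. The right side tends to zero with $R$, so on this event no stopping occurs.
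\end{proof}

From now on both processes are stopped on leaving a small fixed ball. By Cauchy--Schwarz and the moment bounds, this changes each expectation below by $O(\eta^2)$. We omit the stopping from the notation.

\begin{lemma}\label{lem:reduce}
Fix $t=t_k\le T$ and put $K(s,y)=\nabla(g\circ\phi_t)(y)\cdot H(s,y)$. There is a number $c_t$, common to both processes, such that
\begin{align*}
\E g(x_k)&=c_t+\rho\,\E\sum_{l<k}\eta K(t_l,y_l)+O(\eta^2+\eta\rho),\\
\E g(X_t)&=c_t+\rho\,\E\int_0^tK(s,Y_s)\,ds+O(\eta^2+\eta\rho+\varepsilon).
\end{align*}
In each line $K$ is formed with the value of $\kappa$ used by that process.
\end{lemma}
\begin{proof}
Let $\Sigma^0$ be the covariance of $\nabla f_\gamma$, and put
\[
\mathcal D=\partial_s-\nabla f\cdot\nabla,\qquad
\mathcal L=\tfrac12\Sigma^0:\nabla^2-\tfrac12(\nabla^2f\,\nabla f)\cdot\nabla.
\]
Define $w_0(s,x)=g(\phi_{t-s}x)$ and $w_1(s,x)=\int_s^t(\mathcal Lw_0)(r,\phi_{r-s}x)\,dr$. Then $w_0\in C^4$, $w_1\in C^2$, $\mathcal Dw_0=0$ and $\mathcal Dw_1=-\mathcal Lw_0$. Put $w=w_0+\eta w_1$ and $c_t=w(0,x_0)$. Note that $w(t,\cdot)=g$, and that $(\nabla f-F)\cdot\nabla w_0=\rho K(s,y)$ at $x=\phi_sy$.

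We have $\sigma_s\sigma_s^\top=\Sigma^0(X_s)+O(\rho+\sqrt\varepsilon)$ and $\eta\sqrt\varepsilon\le\eta^2+\varepsilon$. So the It\^o drift of $w(s,X_s)$ is $\rho K+O(\eta^2+\eta\rho+\varepsilon)$. This proves the second line.

For the first line, expand $w$ along the space-time step $\eta(1,-F_{\gamma_l})$. The first-order term has conditional mean $\eta\rho K-\eta^2\mathcal Lw_0+O(\eta^2\rho)$. The identity $\mathcal D^2w_0=0$ reads
\[
\nabla_{s,x}^2w_0\big[(1,-\nabla f),(1,-\nabla f)\big]=-(\nabla^2f\,\nabla f)\cdot\nabla w_0.
\]
Hence the second-order term of $w_0$ has conditional mean $\eta^2\mathcal Lw_0+O(\eta^2\rho)$. All remaining terms are $O(\eta^3)$. Sum over $l<k$.
\end{proof}

\section{Proof of Theorem \ref{thm:reg}}
Put $\bar\eta=\eta+\varepsilon$. By Lemma~\ref{lem:reduce}, it suffices to show that the expected integral of $K$ and its discrete analogue are both within $O(\bar\eta)$ of one deterministic number.

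We write the argument for $Y$. For the iteration, restrict times to the grid, read $y_l$ for $Y_{t_l}$, and replace integrals along the process, $\int(\cdot)\,ds$ and $\sqrt\eta\int(\cdot)\,dW$, by $\eta\sum_l(\cdot)$ and $\eta\sum_l(\cdot)\omega_l$. We point out where the two cases differ.

\subsection{A chain rule across the crossings}
Discard any $\tau_j$ for which all $m_{ij}$ vanish, and put $\tau_j^*=\tau_j(x_*)$. Choose a small $a>0$ so that distinct elements of $\{0,\tau_1^*,\dots,\tau_m^*\}$ are more than $10a$ apart. Choose a small ball around $x_*$ on which $|\tau_j-\tau_j^*|<a/2$ and \eqref{eq:factor} holds for $s\in[-2a,T+2a]$. We shrink the ball finitely many times below, and take $\mathcal U$ to be a still smaller concentric ball.

The graphs $s=\tau_j(y)$ cut this cylinder into slabs numbered $0,\dots,m$. Call a function \emph{piecewise $C^p$} if on each open slab it agrees with a function on the whole cylinder whose $C^p$ norm is bounded uniformly in $\rho$ and $t$. On a graph we use the values from the earlier slab.

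For $\kappa=0$, the direction $u_i(\phi_sy)$ equals $\pm U_i/\|U_i\|$ on each slab, or is identically zero. By \eqref{eq:H}, the functions $H$, $A$ and $K$ are then piecewise $C^3$. In this appendix $V,H,A,K$ denote these piecewise functions.

Define the \emph{layer} as the set where $\min_j|s-\tau_j(y)|\le C_1\eta$, with $C_1$ large. Outside the layer, \eqref{eq:factor} bounds each nonzero $\|G_i\|$ below by a power of $\eta$, which exceeds $e^{-1/\eta}$. So the coefficients of both processes agree with the piecewise ones outside the layer. Inside it they differ by a bounded amount.

\begin{lemma}\label{lem:chain}
The expected time that $(s,Y_s)$ spends in the layer is $O(\eta)$. If $\Phi$ is continuous and piecewise $C^2$, then
\[
\Phi(s,Y_s)=\Phi(0,x_0)+\int_0^s(\partial_r\Phi+V\cdot\nabla\Phi)(r,Y_r)\,dr
+\sqrt\eta\int_0^s(\nabla\Phi^\top A)(r,Y_r)\,dW_r+e_s,
\]
with $\E\sup_{s\le T}|e_s|=O(\bar\eta)$.
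\end{lemma}
\begin{proof}
The process $s-\tau_j(Y_s)$ has drift at least $1/2$. Consider its first visit to $[-C_1\eta,C_1\eta]$. To be in this interval a time $v\ge8C_1\eta$ later, its martingale part must have decreased by at least $v/4$. That increment has fourth moment $O(\eta^2v^2)$, so the probability is $O(\eta^2/v^2)$. Integrating, or summing, over $v$ proves the first claim.

The function $\Phi$ is Lipschitz. Let $\widetilde\Phi$ be its mollification in $(s,y)$ at scale $\eta$. Then $\widetilde\Phi-\Phi=O(\eta)$, $D\widetilde\Phi=O(1)$ and $D^2\widetilde\Phi=O(1/\eta)$. Within one step of any point outside the layer, $D\widetilde\Phi-D\Phi=O(\eta)$ and $D^2\widetilde\Phi=O(1)$.

Apply It\^o's formula, or Taylor's formula at each step, to $\widetilde\Phi$. The finite variation part of the error is at most $C\bar\eta$ plus $C$ times the time spent in the layer. The martingale part of the error has expected quadratic variation $O(\eta\bar\eta)$. Doob's inequality finishes the proof.
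\end{proof}

\subsection{The error bound}
\textbf{Step 1: straightening the drift.} Recall that $V=\rho H$. For small $\rho$, the quantity $s-\tau_j(y)$ increases at rate at least $1/2$ along the flow of each smooth piece of $V$. We can therefore solve $\dot y=V(s,y)$, $y(-a)=z$, by concatenating smooth flows. Call the solution $\Theta_s(z)$. It meets the $j$-th graph once, at a time $T_j(z)$. Put
\[
J_s(z)=\int_{-a}^sK(r,\Theta_rz)\,dr.
\]
By the implicit function theorem and induction on $j$, each $T_j$ is $C^3$. While the solution is in slab $j$, the maps $\Theta$ and $J$ agree with maps $\Theta^j$ and $J^j$ that are $C^3$ in $(s,z)$ on the whole cylinder. These are obtained by continuing with the smooth pieces of slab $j$. Also $\Theta^j_s(z)=z+O(\rho)$ and $T_j=\tau_j+O(\rho)$ in $C^1$.

Thus $\Theta_s$ has an inverse $\theta(s,\cdot)$, and $\theta$ is continuous and piecewise $C^3$. The operator $\partial_s+V\cdot\nabla$ sends $\theta$ to $0$, and sends $J_s(\theta(s,y))$ to $K$. Put
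\[
z_0=\theta(0,x_0),\qquad\theta_s=\theta(s,Y_s),\qquad B=D_y\theta\,A,\qquad M_s=\sqrt\eta\int_0^sB(r,Y_r)\,dW_r.
\]
Lemma~\ref{lem:chain} gives
\begin{gather}
\E\int_0^tK(s,Y_s)\,ds=\E J_t(\theta_t)-J_0(z_0)+O(\bar\eta),\label{eq:KJ}\\
\E\sup_s\|\theta_s-z_0-M_s\|=O(\bar\eta),\qquad\E\sup_s\|\theta_s-z_0\|^2=O(\bar\eta).\label{eq:theta}
\end{gather}
The last bound uses $\E\sup_s\|M_s\|^2=O(\eta)$ and $\|\theta_s-z_0\|^2\le\|M_s\|^2+C\|\theta_s-z_0-M_s\|$, which holds because $\theta_s$ is bounded. The first claim of the lemma shows that the value of $\kappa$ in $K$ affects \eqref{eq:KJ} by $O(\eta)$.

\textbf{Step 2: reduction to a scalar martingale.} If $|t-\tau_j^*|>a$ for all $j$, then $J_t$ is $C^2$. In that case \eqref{eq:theta} gives $\E J_t(\theta_t)=J_t(z_0)+O(\bar\eta)$, and we are done.

Otherwise fix the $j$ with $|t-\tau_j^*|\le a$. The $C^3$ function $J^{j-1}_s(z)-J^j_s(z)$ vanishes at $s=T_j(z)$. Hence
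\[
J_t(z)=J_t^j(z)+(T_j(z)-t)_+\,\Omega(z),
\]
with $\Omega$ bounded in $C^2$. The last term equals
\[
(T_j(z)-t)_+\Omega(z_0)+(T_j(z_0)-t)_+\nabla\Omega(z_0)\cdot(z-z_0)+O(\|z-z_0\|^2).
\]
Put $\nu=\nabla T_j(z_0)$ and $Z_s=T_j(z_0)-t+\nu\cdot M_s$. By \eqref{eq:theta},
\begin{gather}
\E\sup_s|Z_s-(T_j(\theta_s)-t)|=O(\bar\eta),\label{eq:Z}\\
\E J_t(\theta_t)=J_t^j(z_0)+\Omega(z_0)\,\E(Z_t)_++O(\bar\eta).\label{eq:JZ}
\end{gather}
It remains to compute $\E(Z_t)_+$ up to $O(\bar\eta)$.

\textbf{Step 3: the noise after the crossing does not matter.} Let $t'$ be the largest grid time not exceeding $\max(0,\tau_j^*-2a)$. Then either $t'=0$ or $t-t'\ge a$. Let $B^-$ be the smooth piece of $B$ from slab $j-1$. For $s\in[t',t]$ put
\[
p(s)=\nu^\top B^-(s,\Theta_s^{j-1}z_0),\qquad Z'_s=Z_{t'}+\sqrt\eta\int_{t'}^sp(r)\,dW_r.
\]
The row vector $p$ is deterministic and Lipschitz, and $p\Pi=p$.

Let $\varsigma$ be the first time $s\ge t'$ with $s\ge\tau_j(Y_s)$. For $t'\le s<\varsigma$ the process is in slab $j-1$, so $Y_s=\Theta_s^{j-1}\theta_s$. The integrands of $Z$ and $Z'$ then differ by $O(\|\theta_s-z_0\|)$. By \eqref{eq:theta},
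\begin{equation}\label{eq:ZZ}
\E|Z_{t\wedge\varsigma}-Z'_{t\wedge\varsigma}|^2=O(\eta\bar\eta).
\end{equation}

On $\{\varsigma\le t\}$ we have $T_j(\theta_\varsigma)\le\varsigma$. By \eqref{eq:Z} and \eqref{eq:ZZ}, both $Z_\varsigma$ and $Z'_\varsigma$ are at most $-(t-\varsigma)+e$ on this event, where $e\ge0$ and $\E e=O(\bar\eta)$. Their increments from $\varsigma$ to $t$ have conditional second moment at most $C\eta(t-\varsigma)$. Since $(x-v)_+\le x^2/(4v)$ for $v>0$, this event contributes $O(\bar\eta)$ to both $\E(Z_t)_+$ and $\E(Z'_t)_+$. On its complement we use \eqref{eq:ZZ}. Therefore
\[
\E(Z_t)_+=\E(Z'_t)_++O(\bar\eta).
\]

Put $\Gamma(v,x)=\E(x+\sqrt v\,\zeta)_+$, with $\zeta$ standard normal, and $v_1=\int_{t'}^t\|p\|^2ds$. The increment $Z'_t-Z_{t'}$ is independent of the past at time $t'$. For the SDE its law is $\mathcal N(0,\eta v_1)$. For the iteration it is a sum of independent centered terms of size $O(\eta)$, with variance $\eta v_1+O(\eta^2)$. By Lemma~\ref{lem:clt}, its law is within $O(\eta)$ of $\mathcal N(0,\eta v_1)$ in Wasserstein distance. In both cases
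\begin{equation}\label{eq:Gamma}
\E(Z_t)_+=\E\,\Gamma(\eta v_1,Z_{t'})+O(\bar\eta).
\end{equation}
If $t'=0$, the main term is deterministic. Suppose in Steps 4 and 5 that $t'>0$.

\textbf{Step 4: the noise is nondegenerate at the crossing.} Choose $i$ with $m_{ij}\ge1$, and put $x^\circ=\phi_{\tau_j^*}(x_*)$. Then $\nabla f_i(x^\circ)=0$, so $G_i(s,\phi_{-s}x^\circ)=0$ for all $s$. By \eqref{eq:factor}, $s=\tau_j(\phi_{-s}x^\circ)$ for $s$ near $\tau_j^*$. Differentiating at $s=\tau_j^*$ gives
\[
1=\nabla\tau_j(x_*)\cdot V_i^0(\tau_j^*,x_*).
\]
The $i$-th column of $B^-$ is $V_i^0/\sqrt n+O(\rho)$, and $\nu=\nabla\tau_j(z_0)+O(\rho)$. If $a$, the ball and $\rho_0$ are small enough, it follows that $\|p\|\ge1/(2\sqrt n)$ on $[t',t]$. Hence $v_1\ge a/(4n)$.

\textbf{Step 5: the earlier crossings.} Put $\bar y_s=\Theta_sz_0$ and, for $s\le t'$,
\[
v(s)=v_1+\int_s^{t'}\|\nu^\top B(r,\bar y_r)\|^2dr.
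\]
We have $\partial_v\Gamma=\frac12\partial_x^2\Gamma$. By Step 4, $|\partial_x^l\Gamma(\eta v(s),x)|\le C\eta^{(1-l)/2}$ for $l=2,3,4$. It\^o's formula for $\Gamma(\eta v(s),Z_s)$ gives
\[
\big|\E\Gamma(\eta v_1,Z_{t'})-\Gamma(\eta v(0),Z_0)\big|
\le C\sqrt\eta\;\E\int_0^{t'}\|B(s,Y_s)-B(s,\bar y_s)\|\,ds.
\]
For the iteration, Taylor's formula gives the same bound with $B(t_l,y_l)$ in place of $B(s,Y_s)$ on $[t_l,t_{l+1})$. Its remainder is $O(\eta^2)$ per step, hence $O(\eta)$ in total.

Let $\delta=\eta+\sup_s\|Y_s-\bar y_s\|$. Then $\E\delta=O(\sqrt{\bar\eta})$ by \eqref{eq:theta}. The two arguments of $B$ lie in different slabs only if $|s-\tau_l(\bar y_s)|\le C\delta$ for some $l$. Such times have measure $O(\delta)$, and at all other times the integrand is $O(\delta)$. So the right side is $O(\bar\eta)$.

Combining this with \eqref{eq:KJ}, \eqref{eq:JZ} and \eqref{eq:Gamma}, we obtain for both processes
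\begin{equation}\label{eq:formula}
\E\int_0^tK\,ds=J_t^j(z_0)-J_0(z_0)+\Omega(z_0)\,\Gamma\big(\eta v(0),T_j(z_0)-t\big)+O(\bar\eta).
\end{equation}
This also holds for $t'=0$, with $v(0)=v_1$. The error bound follows from Lemma~\ref{lem:reduce}. \qed

\subsection{Almost every point is regular for analytic losses}
The maps $G_i$ are analytic on $\R^{1+d}$. Ignore those that vanish identically. For each component $\psi$ of each $\partial_s^lG_i$, the set $\{\psi=0,\ \partial_s\psi\ne0\}$ is a countable union of graphs $s=\tau(y)$ of analytic functions on open balls.

For each such $\tau$ and all $i',l'$, the analytic map $y\mapsto\partial_s^{l'}G_{i'}(\tau(y),y)$ either vanishes identically or vanishes on a null set. Remove all these null sets, and also the null sets $\{G_i(0,\cdot)=0\}$. Let $x_*$ be a remaining point.

Each $G_i(\cdot,x_*)$ has finitely many zeros in $[0,T]$, all of finite order. Let $s_1<\dots<s_m$ be all these zeros. One of our graphs, say $\tau_j$, passes through $(s_j,x_*)$. Let $m_{ij}$ be the order of vanishing of $G_i(\cdot,x_*)$ at $s_j$. By the choice of $x_*$, the derivatives $\partial_s^lG_i$ with $l<m_{ij}$ vanish on the whole graph. Hence $G_i/\prod_j(s-\tau_j(y))^{m_{ij}}$ is analytic near $[0,T]\times\{x_*\}$ and has no zero on that segment. This is \eqref{eq:factor}. \qed

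\section{Proofs of Theorem \ref{thm:smooth} and Corollary \ref{cor}}\label{app:smooth}
We approximate each $G_i$ by polynomials on small cubes. For almost every $x_0$, the process passes quickly through their zero sets. Away from these sets the SAM correction has a controlled modulus of continuity.

\begin{lemma}\label{lem:graphs}
Let $Q(s,y)$ be a nonzero real polynomial of degree at most $k$, and let $0<\delta<1$. For all $y_0\in[-1,1]^d$ outside a set of measure at most $C\delta$, the zeros of $Q$ in $[-2,2]\times\Ball(y_0,\delta)$ lie on at most $k$ graphs of $(C/\delta)$-Lipschitz functions $\tau:\Ball(y_0,\delta)\to\R$. Here $C$ depends only on $d$ and $k$.
\end{lemma}
\begin{proof}
We first show that a nonzero polynomial $p(y)$ of bounded degree has no zero in the complex ball $\Ball_{\mathbb C}(y_0,8\delta)$, unless $y_0$ lies in a set of measure $O(\delta)$. In one variable, $|p'/p|$ is at most the degree divided by the distance to the roots. So $\{|p'|>|p|/\beta\}$ has measure $O(\beta)$. Apply this, with Fubini's theorem, to every partial derivative of $p$ in every coordinate direction. Outside a set of measure $O(\beta)$, we get $p(y_0)\ne0$ and $|\partial^\alpha p(y_0)|\le\beta^{-|\alpha|}|p(y_0)|$ for all $\alpha$. Taylor's formula then gives
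\[
|p(y_0+z)/p(y_0)-1|\le e^{\|z\|_1/\beta}-1.
\]
The choice $\beta=16\sqrt d\,\delta$ proves the claim.

We may assume that $Q$ has no repeated factor. If $Q$ does not depend on $s$, apply the claim to $Q$. Otherwise choose distinct $s_1,s_2\in\{0,\dots,k+1\}$ with $Q(s_l,\cdot)\not\equiv0$. Apply the claim to the product of $Q(s_1,\cdot)$, $Q(s_2,\cdot)$, and the leading coefficient and discriminant of $Q$ in $s$. The discriminant is nonzero by Gauss's lemma.

On $\Ball_{\mathbb C}(y_0,8\delta)$ the roots of $Q(\cdot,y)$ are now holomorphic functions that omit $s_1$ and $s_2$. By Schottky's theorem, a holomorphic function on a disc that omits these values, and has modulus at most $2$ at the center, is bounded by a constant on the disc of half the radius. If a root has modulus at most $2$ at some $y_1\in\Ball(y_0,\delta)$, apply this on the complex lines through $y_1$. The root is then bounded by $C$ on $\Ball_{\mathbb C}(y_0,2\delta)$. By Cauchy's estimate it is $(C/\delta)$-Lipschitz on $\Ball(y_0,\delta)$. Take the real parts of these roots.
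\end{proof}

\textbf{Step 1: the exceptional set.} We may take $T$ to be an integer. Fix an integer $r\ge1$. For $\ell=2^{-1},2^{-2},\dots$, tile $\R^{1+d}$ by dyadic cubes of side $\ell$. In each cube, let $P_i$ be the Taylor polynomial of $G_i$ of degree $r-1$ at the center. Let $Q$ be the product of the affine functions defining the faces of the cube and of all nonzero partial derivatives, of all orders including zero, of all components of the $P_i$. Its degree is bounded in terms of $n,d,r$. For $\xi=(s,y)$ in the cube, put
\[
D(\xi)=\operatorname{dist}(\xi,\{Q=0\})\le\ell.
\]

Rescale each cube to unit size and apply Lemma~\ref{lem:graphs} with $\delta=\ell^2$. A column of cubes in the time direction has $O(1/\ell)$ cubes that meet $[0,T]\times\R^d$. So the points that are exceptional for one of these cubes fill a fraction $O(\ell)$ of the base of the column. This is summable over $\ell$. By Borel--Cantelli, almost every $x_0$ has the following property, for all integers $r,T$ and all sufficiently small $\ell$.
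\begin{quote}
$(*)$ There are $O(1/\ell)$ functions $\tau$ on $\Ball(x_0,\ell^3)$, each $C\ell^{-2}$-Lipschitz, with this property. If $s\in[0,T]$, $\|y-x_0\|<\ell^3/2$ and $D(s,y)\le\beta\le\ell^3/2$, then $|s-\tau(y)|\le C\ell^{-2}\beta$ for one of them.
\end{quote}

Fix such an $x_0$, together with $\lambda$ and $q$. Put
\[
h=R^q,\qquad\Lambda=\log(e/R),\qquad r=q+\lceil6q(q+2)/\lambda\rceil,
\]
and choose the dyadic $\ell\in(R^{\lambda/6}/2,R^{\lambda/6}]$. Then $\ell^{r-q}\le h^{q+2}$. The number $\vartheta=\rho\ell^{-5}\Lambda$ satisfies
\begin{equation}\label{eq:small}
\vartheta\Lambda^2\le C\rho R^{-\lambda}\le C\rho^{1-\lambda},
\end{equation}
so it is small when $R$ is small.

\textbf{Step 2: a modulus of continuity.} Let $H_i$ and $H_i'$ be given by \eqref{eq:H} with any two allowed values of $\kappa$. We claim that, on bounded sets,
\begin{equation}\label{eq:mod}
\|H_i(\xi)-H_i'(\xi')\|\le C\min(1,\mu),\qquad\mu=\frac{\|\xi-\xi'\|+h}{D(\xi)}.
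\end{equation}
The same bound then holds for $K$. Write $D=D(\xi)$. We may assume that $\mu$ is small. Then $\xi'$ lies in the same cube as $\xi$, and $D\ge h$.

Let $p$ be a partial derivative of a component of $P_i$, and let $\partial_ap\not\equiv0$. Neither $p$ nor $\partial_ap$ vanishes in the open ball $\Ball(\xi,D)$. So $|p|$ is monotone on the diameter in direction $a$, and is at most $|p(\xi)|$ on one half of it. Markov's inequality for polynomials on that half gives $|\partial_ap(\xi)|\le2r^2|p(\xi)|/D$. By iteration,
\begin{equation}\label{eq:markov}
\|\nabla^lP_i(\xi)\|\le C\|P_i(\xi)\|D^{-l}\qquad\text{for all }l.
\end{equation}
Also $\|\nabla^l(G_i-P_i)\|\le C\ell^{r-l}\le Ch^{q+2}$ on the cube for $l\le q$.

Suppose that $\|P_i(\xi)\|\ge h^{q+1}$. By \eqref{eq:markov}, both $G_i(\xi)$ and $G_i(\xi')$ are within $C\mu\|P_i(\xi)\|$ of $P_i(\xi)$. Their norms are at least $h^{q+1}/2\ge e^{-1/R^2}\ge e^{-1/\eta}$, so $\kappa$ plays no role. Their directions differ by $O(\mu)$, and \eqref{eq:mod} follows from \eqref{eq:H}.

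Suppose instead that $\|P_i(\xi)\|<h^{q+1}$. By \eqref{eq:markov} and $D\ge h$, all derivatives of $G_i$ of order at most $q$ are $O(h)$ at $\xi=(s,y)$. By the chain rule, the same is true of $\nabla f_i$ at $\phi_sy$. Taylor's formula gives $\nabla^2f_i=O(h+\rho^q)=O(h)$ within distance $\rho$ of $\phi_sy$. Hence $H_i(\xi)=O(h)$ and $H_i'(\xi')=O(h+\|\xi-\xi'\|)$, whatever the directions are. This proves \eqref{eq:mod}.

\textbf{Step 3: occupation.} Work on the event of Lemma~\ref{lem:conc}. There $\|Y_s-x_0\|\le CR^{3/4}<\ell^3/2$. Put $\xi_l=(t_l,Y_{t_l})$ and $\beta_0=h+\eta L$, and let $\beta\ge\beta_0$.

Suppose that two times $s,s'$ both satisfy $|s-\tau(Y_s)|\le C\ell^{-2}\beta$ for the same $\tau$ in $(*)$. By \eqref{eq:conc},
\[
|s-s'|\le C\ell^{-2}\Big(\beta+R|s-s'|+\sqrt{\eta L(|s-s'|+\eta)}\Big).
\]
Since $\ell^{-2}R$ is small, this gives $|s-s'|\le C\ell^{-4}\beta$. Summing over the graphs, we get
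\[
\eta\,\#\{l\le N:D(\xi_l)\le\beta\}\le C\ell^{-5}\beta.
\]
For $\beta>\ell^3/2$ this bound is trivial. A dyadic decomposition of the values of $D$ into $O(\Lambda)$ ranges now gives
\begin{equation}\label{eq:occ}
\rho\,\eta\sum_{l\le N}\min\Big(1,\frac\beta{D(\xi_l)}\Big)\le C\vartheta\beta
\qquad\text{simultaneously for all }\beta\ge\beta_0.
\end{equation}

On $[t_l,t_{l+1}]$ we have $\|(s,Y_s)-\xi_l\|\le C\beta_0$. As $V_i^0$ is Lipschitz, \eqref{eq:mod} and \eqref{eq:occ} give
\begin{equation}\label{eq:var}
\eta\sum_{l<N}\ \sup_{t_l\le s\le t_{l+1}}\|V_i(s,Y_s)-V_i(\xi_l)\|\le C\beta_0.
\end{equation}
The same bound follows for $V$ and $A$.

\textbf{Step 4: coupling.} We claim that $(\gamma_l)$ can be coupled with the SDE so that, outside an event of probability $O(\eta^4)$,
\begin{equation}\label{eq:euler}
\max_{k\le N}\Big\|Y_{t_k}-x_0-\eta\sum_{l<k}V_{\gamma_l}(\xi_l)\Big\|\le C(\Lambda\beta_0+\varepsilon).
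\end{equation}
Freeze the coefficients of \eqref{eq:Y} at the points $\xi_l$ and drop its error terms. By \eqref{eq:var}, the drift changes by $O(\beta_0+\varepsilon)$ in total. The martingale error has quadratic variation $O(\eta(\beta_0+\varepsilon))$ on our event. By the exponential martingale inequality, its supremum is at most $C\sqrt{\eta L(\beta_0+\varepsilon)}\le C(\beta_0+\varepsilon)$, except with probability $O(\eta^4)$. What remains is
\[
\sum_{l<k}A(\xi_l)(\Xi_{l+1}-\Xi_l),\qquad\Xi_k=\sqrt\eta\,\Pi W_{t_k}-\eta\sum_{l<k}\omega_l.
\]

If $\eta L\le h^2$, take $(\gamma_l)$ independent of the SDE. This sum is then a martingale, and its maximum is $O(\sqrt{\eta L})=O(h)$ with the required probability.

If $\eta L>h^2$, then $L\le C\Lambda$. Use Lemma~\ref{lem:kmt} with $\zeta_l=\eta^{-1/2}\Pi(W_{t_{l+1}}-W_{t_l})$, sampling $(\gamma_l)$ from its conditional law given $(\zeta_l)$. Then $\max_k\|\Xi_k\|\le C\eta L$ with the required probability. Summation by parts and \eqref{eq:var} bound the sum by $C\eta L(1+\beta_0/\eta)\le C\Lambda\beta_0$. This bound is pathwise, so the coupling need not be adapted.

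This proves \eqref{eq:euler}. In both cases we also have $\beta_0\le C\Lambda(h+\eta)$.

\textbf{Step 5: conclusion.} Put $\Delta_k=\|y_k-Y_{t_k}\|$ and $\Delta=\max_{k\le N}\Delta_k$. Subtract \eqref{eq:euler} from the sum of \eqref{eq:y}. Use \eqref{eq:mod}, and \eqref{eq:occ} with $\beta=\Delta+\beta_0$. This gives
\[
\Delta_k\le C\eta\sum_{l<k}\Delta_l+C\vartheta(\Delta+\beta_0)+C(\Lambda\beta_0+\varepsilon).
\]
Gronwall's inequality and the smallness of $\vartheta$ give $\Delta\le C(\Lambda\beta_0+\varepsilon)$. Applying \eqref{eq:mod} and \eqref{eq:occ} to $K$, we obtain
\[
\rho\,\Big|\sum_{l<k}\eta K(t_l,y_l)-\int_0^{t_k}K(s,Y_s)\,ds\Big|
\le C\vartheta(\Delta+\beta_0)\le C\vartheta\Lambda^2(\eta+h+\varepsilon).
\]
Since $q\ge2$, we have $h\le C(\rho^q+\eta+\varepsilon)$. By \eqref{eq:small}, the right side is $O(\eta\rho^{1-\lambda}+\rho^q+\varepsilon)$. The excluded events have probability $O(\eta^4)$. Lemma~\ref{lem:reduce} completes the proof of Theorem~\ref{thm:smooth}. \qed

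\begin{proof}[Proof of Corollary \ref{cor}]
Taylor's formula in $\rho$ gives $\|F-F^{[q]}\|\le C\rho^q$ and $\|\Sigma-\Sigma^{[q]}\|\le C\rho^q(1+\|x\|)$. Taking the positive part does not increase the Frobenius distance to $\Sigma$. The matrix square root is $\frac12$-H\"older on positive semidefinite matrices, so
\[
\big\|\Sigma^{1/2}-(\Sigma_+^{[q]})^{1/2}\big\|^2\le C\rho^q(1+\|x\|).
\]
Since $n\ge d$, we can write $S=\Sigma^{1/2}O$ with $O$ measurable and $OO^\top=I_d$. After enlarging the probability space, a solution of \eqref{eq:trunc} can be driven by an $n$-dimensional Brownian motion with $\sigma_t=((\Sigma_+^{[q]})^{1/2}O)(X_t)$. It is then a solution with defect $\varepsilon=C(\eta+\rho^q)$. If $\varepsilon\le1$, apply the theorems. Otherwise the moment bounds suffice.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
\begin{proof}[Proof of Proposition \ref{prop:sharp}]
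Here $f=-x$ and $\phi_s(y)=y+s$. So $G_1=s+y$ and $G_2=-(s+y+2)$, and both points are regular with $\tau_1(y)=-y$. For $x>-2$ and $x\ne0$,
\[
F_1=x+\rho\operatorname{sign}x,\qquad F_2=-x+\rho-2,\qquad-F=1-\rho\mathbf 1_{x>0}.
\]

1. Let $g$ be smooth, bounded and nondecreasing, with $g(x)=x$ on $[-4,4]$. From $x_0=-\eta\rho/4$ we get $\E g(x_1)=\eta-\eta\rho/4$. From $x_0=\eta\rho/4$ we get $\eta-3\eta\rho/4$, which is smaller by $\eta\rho/2$.

For a strong Markov family with continuous paths, $\E g(X_\eta)$ is nondecreasing in the starting point. To see this, run two independent copies until they meet, and let them coincide afterwards. So one of the two errors is at least $\eta\rho/4$.

2. Apply Lemma~\ref{lem:reduce} and \eqref{eq:formula} with $g(x)=x$ and $t=1$. Then $c_t=0$, $K=-\mathbf 1_{s+y>0}$, $z_0=-1$ and $T_1(z)=-z$. Also $J^0=0$, $J_t^1(z)=-(t+z)$ and $\Omega=-1$. Before the crossing, $\Sigma(x)=(x+1-\rho)^2$, so $v(0)=\int_0^1(s-\rho)^2ds$. Finally $\Gamma(v,0)=\sqrt{v/(2\pi)}$. Without noise, the solution on $[0,1]$ is $X_s=s-1$.
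\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
We work in the original coordinates $(y,z)$, with $\eta=\rho^3$. Let
\[
D=\max(\|\nabla f_1\|,\kappa),\qquad u=(1+z)y/D,\qquad m=y+\rho u.
\]
Thus $u$ is the first component of $u_1$, and $|m|=|y|+\rho|u|$.

\textbf{Step 1: common estimates.} For $|y|,|z|\le\rho$, direct computation gives
\begin{align*}
F_1&=\big((1+O(\rho))m,\ \tfrac12m^2+O(\rho^6)\big),\\
F_2&=\big((z+\rho+O(\rho^2))^{22},\ 1-z-\rho+O(\rho^{22})\big),\\
F_3&=(0,\ -1+z-\rho).
\end{align*}
So the iteration and both SDEs have mean velocity
\begin{equation}\label{eq:vel}
\Big(-\tfrac13(1+O(\rho))m+O(\rho^{22}),\ \ \tfrac23\rho-\tfrac16m^2+O(\rho^3)\Big).
\end{equation}
For \eqref{eq:sde}, we used $\nabla^2f\,\nabla f=(O(|y|+\rho^{22}),O(\rho^2))$. For \eqref{eq:trunc}, we used that the truncation with $q=3$ is exact on cubic polynomials.

Put $\mu=|m|+\rho^{22}$. The first component of each $F_i$ is $O(\mu)$, and so is each of its first three Taylor terms in $\rho$. Hence $\Sigma_{yy}=O(\mu^2)$. Likewise $\Sigma^{[3]}_{yy}=O(\mu^2)$, $\Sigma^{[3]}_{yz}=O(\mu)$ and $\Sigma^{[3]}_{zz}=\frac23+O(\rho)$. Any negative eigenvalue of $\Sigma^{[3]}$ is therefore $O(\mu^2)$, and $(\Sigma_+^{[3]})_{yy}=O(\mu^2)$ as well.

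Until the process leaves $\{|y|,|z|\le\rho\}$, its martingale part is $O(\sqrt{\eta L})=o(\rho^{4/3})$, except with probability $O(\eta^4)$. The drift of $y$ points toward zero up to $O(\rho^{22})$. Applying \eqref{eq:vel} to $z$, and to $y$ from its last zero or sign change, we get on this event
\begin{equation}\label{eq:box}
|y_t|\le\rho^{4/3},\qquad|z_t-\tfrac23\rho t|\le\rho^{4/3}\qquad(0\le t\le1).
\end{equation}
Stop each process at the first violation of \eqref{eq:box}. This changes expectations by $O(\eta^2)$. For all three processes, with a Riemann sum in the case of the iteration, the value of $z$ at time $1$ has mean
\begin{equation}\label{eq:z}
\tfrac23\rho-\tfrac16\,\E\int_0^1m_t^2\,dt+O(\rho^3).
\end{equation}

\textbf{Step 2: the SDEs do not oscillate.} For $t\ge\rho^{1/4}$, \eqref{eq:box} gives $z\ge\rho^2$. Then $D\ge\partial_zf_1\ge z^6\ge\rho^{12}$, and so $|m|\le C\rho^{-11}|y|$.

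Let $\psi(y)=\sqrt{y^2+\rho^{44}}$. We have $y^2\psi''\le\rho^{22}$, $\psi''\le\rho^{-22}$ and $|y|(1-|\psi'|)\le\rho^{22}$. By \eqref{eq:vel} and the variance bounds, the It\^o drift of $\psi(y_t)$ is at most $-|m_t|/4+C\rho^3$ for $t\ge\rho^{1/4}$. Integrating gives $\E\int_{\rho^{1/4}}^1|m_t|\,dt\le C\rho^{4/3}$. As $|m|\le2\rho$ throughout,
\[
\E\int_0^1m_t^2\,dt=O(\rho^{9/4}).
\]

\textbf{Step 3: the iteration oscillates.} Start from any iterate satisfying \eqref{eq:box}. The next $27$ iterates stay in $|y|\le\rho$, $-\rho/4\le z\le\rho$, because each step is $O(\rho^3)$. A step with batch $2$ changes $y$ by at least $\eta(\rho/2)^{22}\ge2\rho^{26}$. So after zero or one such step, $|y|\ge\rho^{26}$.

If $y\ne0$ and $|u|\le1/2$, then $|(1+z)y|\le D/2$. It follows that
\[
D\le D/2+y^2/2+z^6+\kappa\le(1/2+C\rho)D+2\rho^6.
\]
Hence $D\le C\rho^6$ and $|m|\ge c\rho^{-5}|y|$. A step with batch $1$ then changes $y$ by at least $c\rho^{-2}|y|$, so it multiplies $|y|$ by at least $1/\rho$. Starting from $|y|\ge\rho^{26}$, this cannot happen $26$ times in a row.

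Thus each block of $27$ consecutive iterates contains, with conditional probability at least $3^{-27}$, an iterate with $|u|>1/2$. At that iterate $|m|\ge\rho/2$. Summing over disjoint blocks gives $\E\sum_{k<N}\eta\,m_{t_k}^2\ge c\rho^2$.

By \eqref{eq:z} and Step 2, $\E g(X_1)-\E g(x_N)\ge c'\rho^2=c'\eta^{2/3}$ for large $N$.
\end{proof}

\section{Limitations}
The horizon is fixed. The constants and the threshold $\rho_0$ depend on the horizon, the losses and the starting point, and we do not estimate them. The almost-everywhere statements need analytic or $C^\infty$ losses; under the seven derivatives assumed by \citet{Luo}, our bound is proved only at regular points. The lower bound $\eta\rho/4$ concerns estimates that are locally uniform in the starting point, and does not exclude a better rate at a single generic point. We do not know whether the factor $\rho^{-\lambda}$ and the term $\rho^q$ in Theorem~\ref{thm:smooth} can be removed.

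\end{document}
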